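# Distribution-free sharp adaptive estimation of a diagonal ARH(1) autocorrelation operator

Claude

*Autonomous unpublished manuscript*

**Summary.** We study an autoregressive Hilbertian process of order one (ARH(1) process) whose autocorrelation operator is Hilbert–Schmidt and diagonal in a known basis. The innovations are independent and identically distributed, and their coordinates satisfy no exact affine relation. For estimation, no moment, density or symmetry condition is imposed, and the coordinates may depend on each other in any other way. We construct a data-driven componentwise estimator and prove an oracle inequality whose leading constant tends to one, uniformly over all such innovation laws. On every Sobolev ellipsoid, this estimator attains the exact asymptotic minimax risk, which is that of the Gaussian model with known autocovariance operator. If affine relations are allowed, adaptation must lose a logarithmic factor. With finite second moments, an untruncated plug-in predictor has mean square error asymptotic to the total innovation variance divided by the sample size.

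## 1. Introduction

Many data sets consist of curves recorded one after another, and their analysis is an established part of functional statistics; see Ramsay and Silverman (2005) and Horváth and Kokoszka (2012). The basic linear model for such data is the ARH(1) process, whose theory is set out in Bosq (2000).

Rates for projection estimators of the autocorrelation operator $\rho$ were obtained by Guillas (2001). Ruiz-Medina and Álvarez-Liébana (2018) proved strong consistency of componentwise estimators, and Caponera and Panaretos (2022) derived rates under source conditions. Mas and Roche (2026) obtained minimax prediction rates for operators that need not be diagonal, when the standardized scores have uniformly bounded moments of an order above four.

Our starting point is Álvarez-Liébana, Bosq and Ruiz-Medina (2017), cited below as ABR. In their Assumptions A1–A2, the autocovariance operator has known eigenvectors $\phi_j$ and positive summable eigenvalues $C_j$, and $\rho=\sum_j\rho_j\,\phi_j\otimes\phi_j$ is Hilbert–Schmidt. They estimate the first $k_n$ coefficients by ratios of empirical moments. Their Assumption A3 is $\sqrt n\,C_{k_n}\to\infty$, and their Assumption A4 is a fourth-moment condition, uniform in $j$. The proof of their Proposition 1 bounds the mean square Hilbert–Schmidt error by

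$$
O\Big(\frac1{nC_{k_n}^2}\Big)+\sum_{j>k_n}\rho_j^2 . \tag{1}
$$

If $C_j\asymp j^{-\alpha}$ with $\alpha>1$, the best rate that (1) gives over the ellipsoid $\sum_jj^{2\beta}\rho_j^2\le L$ is $n^{-\beta/(\alpha+\beta)}$.

The closest minimax result that we know is due to Durastanti and Vidotto (2026). For the related diagonal model of isotropic autoregression on the sphere, they establish the rate $n^{-2\beta/(2\beta+1)}$ up to constants. They assume Gaussian innovations and known smoothness, and leave both a non-Gaussian theory and adaptivity open.

In this paper we remove A3, A4 and the existence of moments. We construct one estimator $\rho_n^*$ such that, for all $\beta,L>0$,

$$
\sup \mathrm E\|\rho_n^*-\rho\|_{\mathcal S}^2\sim P(\beta,L)\,n^{-\frac{2\beta}{2\beta+1}},\qquad
P(\beta,L)=\big(L(2\beta+1)\big)^{\frac1{2\beta+1}}\Big(\frac{\beta}{\beta+1}\Big)^{\frac{2\beta}{2\beta+1}}. \tag{2}
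$$

The supremum is over the ellipsoid, with $\sup_j|\rho_j|\le r<1$, and over all nondegenerate innovation laws. No estimator has a smaller constant, even for Gaussian data with known $C_j$.

The constant in (2) is that of Pinsker (1980) for Gaussian white noise, where adaptation by blockwise shrinkage goes back to Efromovich and Pinsker (1984); see also Tsybakov (2009, Chapter 3). That method needs the squared errors in a block of coordinates to average out. Here they need not. Even uncorrelated coordinates can be almost identical throughout the sample, because their lack of correlation may be due to rare events. We therefore estimate the size of each block by a joint regression and prove a distribution-free bound for its error in every direction (Lemma 4). This is the main technical step.

Several ingredients are borrowed. Exchangeability was used by Dufour and Roy (1985) to bound the moments of sample autocorrelations in the absence of serial dependence. The joint regression is a version of the feasible generalized least squares method of Zellner (1962). Its success reflects Fiedler's inequality $\Sigma\circ\Sigma^{-1}\succeq\mathrm{Id}$ for the entrywise product, which we use in the form of Schur's eigenvalue inequality (see Horn and Johnson, 2013). Improving a confidence level by taking a median is a device of Nemirovsky and Yudin (1983).

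Section 2 gives the assumptions and two lemmas. Section 3 proves the upper bounds, and Section 4 proves the Gaussian lower bound and (2). Section 5 shows that the estimator of ABR can fail under our assumptions, and that nondegeneracy cannot be dropped. Section 6 discusses the scope of the results.

## 2. Preliminaries

Let $H$ be a real separable Hilbert space with a known orthonormal basis $\{\phi_j,\ j\ge1\}$. We observe $X_0,\dots,X_n$ from

$$
X_t=\rho(X_{t-1})+\varepsilon_t,\qquad t\in\mathbb Z .
$$

The $\varepsilon_t$ are i.i.d., and $X_t=\sum_{h\ge0}\rho^h(\varepsilon_{t-h})$ is the stationary solution, the series being assumed to converge almost surely. Put $X_{t,j}=\langle X_t,\phi_j\rangle$, $\varepsilon_{t,j}=\langle\varepsilon_t,\phi_j\rangle$ and $\mathcal F_t=\sigma(\varepsilon_s,\ s\le t)$. The Hilbert–Schmidt norm is $\|\cdot\|_{\mathcal S}$.

**Assumption B1.** $\rho=\sum_j\rho_j\,\phi_j\otimes\phi_j$, with $\sum_j\rho_j^2<\infty$ and $\sup_j|\rho_j|\le r$, where $0<r<1$.

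**Assumption B2.** No nontrivial finite linear combination of the $\varepsilon_{0,j}$ is almost surely constant.

Some results need only a weaker condition.

**Assumption B2′.** No single $\varepsilon_{0,j}$ is almost surely constant.

*Remark 1.* In the setting of ABR, A1–A2 imply B1–B2 with a suitable $r$, on the closed span of the $\phi_j$. Indeed, the $\varepsilon_{0,j}$ are then uncorrelated, with variances $C_j(1-\rho_j^2)>0$.

In Sections 2 and 3, the letter $K$, the constants in $O(\cdot)$ and the threshold in "$n$ large" depend on $r$ only. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|$ for the operator norm. Further, $A^\dagger$ is the Moore–Penrose inverse, $D_v$ is the diagonal matrix with diagonal $v$, and $\iota_1,\iota_2,\dots$ are the standard basis vectors.

Fix a finite set $J$ of coordinates, and let $\theta=(\rho_j)_{j\in J}$, $x_t=(X_{t,j})_{j\in J}$ and $\zeta_t=(\varepsilon_{t,j})_{j\in J}$.

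**Lemma 1.** *Under B1–B2, if $w_j\theta_j\ne0$ for some $j\in J$, then $w^\top x_0$ has no atoms. If $J$ has one element, B2′ may replace B2.*

*Proof.* The function $v\mapsto \mathrm P(v^\top(\zeta_0-\zeta_1)=0)$ is upper semicontinuous by Fatou's lemma, and it is less than one on the unit sphere. Its maximum there is thus some $c<1$. Hence, for all $v\ne0$, every atom of $v^\top\zeta_0$ has mass at most $\sqrt c$.

Now $w^\top x_0=\sum_{h\ge0}(D_\theta^hw)^\top\zeta_{-h}$, and no $D_\theta^hw$ vanishes. A theorem of Lévy (1931) states that an almost surely convergent series of independent variables has no atoms if the product of the largest atom masses of its terms is zero. This gives the claim. ∎

We shall repeatedly use the following conditioning. For a window $x_0,\dots,x_\ell$, let $\bar\zeta$ be the mean of $\zeta_1,\dots,\zeta_\ell$, and put

$$
e_t=\zeta_t-\bar\zeta,\qquad Y_t=x_t-(\mathrm{Id}-D_\theta)^{-1}\bar\zeta .
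$$

Then

$$
Y_t=D_\theta Y_{t-1}+e_t\quad(1\le t\le \ell),\qquad \sum_{t=1}^\ell e_t=0. \tag{3}
$$

Let $\mathcal G$ be generated by $\mathcal F_0$ and the empirical measure of $\zeta_1,\dots,\zeta_\ell$. Given $\mathcal G$, the vector $Y_0$ is fixed, and $e_1,\dots,e_\ell$ is a uniformly random ordering of fixed vectors. Our estimators are translation invariant, so they may be computed from $Y$ instead of $x$. By stationarity, statements about a window starting at time $0$ hold for any starting time.

**Lemma 2.** *Let $n\ge4$, and let $z_1,\dots,z_n$ be a uniformly random ordering of fixed vectors of $\mathbb R^q$ with $\sum_tz_t=0$ and $\sum_tz_tz_t^\top=\mathrm{Id}$. Put $z_t=0$ for $t>n$. For distinct positive integers $h_1,\dots,h_g$, vectors $a_i$ and matrices $A_i$,*

$$
\mathrm E\Big[\sum_{i=1}^g\Big(a_i^\top z_{h_i}+\sum_{t\ge1}z_t^\top A_iz_{t+h_i}\Big)\Big]^2
\le\frac1n\Big(1+\frac{Kg^2q^2}{n}\Big)\sum_{i=1}^g\big(|a_i|^2+|A_i|^2\big).
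$$

*Proof.* Normalize the last sum to one, and discard the terms with a time index above $n$. We have $\mathrm E(a^\top z_t)^2=|a|^2/n$ and, for $s\ne t$, $\mathrm E(z_s^\top Az_t)^2\le|A|^2/(n(n-1))$. The squares of the individual terms therefore contribute at most $1/n$.

Consider a product of at most four coordinates of the $z_t$ that involves exactly $d$ distinct times. Its expectation is a sum over distinct $d$-tuples, divided by $n(n-1)\cdots(n-d+1)$. By inclusion–exclusion, that sum is a combination, with bounded coefficients, of boundedly many products of sums $\sum_tz_{t,c_1}\cdots z_{t,c_m}$. These vanish for $m=1$ and have modulus at most one for $m\ge2$. The expectation is thus $O(n^{-d})$.

Each term in the statement is a combination of monomials whose coefficients have total modulus at most $q$. It involves a set of one or two times, and different terms involve different sets. For $d=2,3,4$, at most $Kg^2n^{d-2}$ pairs of different terms involve exactly $d$ times in all. The cross products therefore contribute at most $Kg^2q^2n^{-2}$. ∎

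## 3. Estimation and prediction results

Let $\bar X_j$ be the mean of $X_{0,j},\dots,X_{n,j}$, and define

$$
\widehat\rho_{n,j}=\frac{\sum_{t=1}^n(X_{t,j}-\bar X_j)(X_{t-1,j}-\bar X_j)}{\sum_{t=0}^n(X_{t,j}-\bar X_j)^2},\qquad \frac00:=0. \tag{4}
$$

By the Cauchy–Schwarz inequality, $|\widehat\rho_{n,j}|\le1$. The essential difference from ABR is that the sample mean is subtracted, even if the true mean is known to be zero.

**Lemma 3.** *Assume B1 and B2′.*

*(i) For $n$ large and every $j$, one can write $\widehat\rho_{n,j}-\rho_j=W_j+U_j$, where almost surely*

$$
\mathrm E(W_j\mid\mathcal F_0)=0,\qquad \mathrm E(W_j^2\mid\mathcal F_0)\le\frac1n,\qquad \mathrm E(U_j^2\mid\mathcal F_0)\le\frac Kn\Big(\rho_j^2+\frac1n\Big).
$$

*(ii) If $\varepsilon_{0,j}$ has finite variance, then $n\,\mathrm E(\widehat\rho_{n,j}-\rho_j)^2\to1-\rho_j^2$.*

*Proof.* (i) Use (3) with $J=\{j\}$ and $\ell=n$. Put $e_0=Y_0$ and

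$$
T=\sum_{t=0}^ne_t^2,\qquad Q=\sum_{t=0}^n(Y_t-\bar Y)^2,\qquad \Gamma_h=\sum_{t=0}^{n-h}e_te_{t+h}.
$$

The variable $T$ is $\mathcal G$-measurable. If $T=0$, the sample is constant, so $(1-\theta)x_0=\zeta_1$. By Lemma 1 this has probability zero unless $\theta=0$, in which case (4) is exact. We set $W_j=U_j=0$ on this event, and assume from now on that $T>0$.

Since $Y_t=\sum_{s=0}^t\theta^{t-s}e_s$ and $e_t=Y_t-\theta Y_{t-1}$,

$$
(1+|\theta|)^{-2}T\le\sum_{t=0}^nY_t^2\le(1-|\theta|)^{-2}T .
$$

Summing (3) gives $(n+1)(1-\theta)\bar Y=Y_0-\theta Y_n$, so $|\bar Y|\le K\sqrt T/n$. Centring therefore changes the numerator and the denominator of (4), written in terms of $Y$, by $O(T/n)$. For $n$ large, it follows that

$$
T/Q\le8,\qquad |T/Q-1|\le K(|\theta|+1/n). \tag{5}
$$

Moreover, $\sum_{t=1}^nY_tY_{t-1}=\theta\sum_{t=0}^{n}Y_t^2-\theta Y_n^2+\sum_{t=1}^ne_tY_{t-1}$. Hence

$$
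\widehat\rho_{n,j}-\theta=\frac TQ\Big[\sum_{h=1}^n\theta^{h-1}\frac{\Gamma_h}{T}-\theta\frac{Y_n^2}{T}+O(1/n)\Big]. \tag{6}
$$

Let $T_1=T-e_0^2$. If $T_1=0$, all the $\Gamma_h$ vanish. Otherwise apply Lemma 2 with $g=q=1$ and $z_t=e_t/\sqrt{T_1}$, noting that $e_0^2T_1+T_1^2\le T^2$. In both cases,

$$
\mathrm E(\Gamma_h^2\mid\mathcal G)\le\Big(1+\frac{K_0}n\Big)\frac{T^2}n,\qquad \mathrm E(\Gamma_1\mid\mathcal G)=-\frac{T_1}n, \tag{7}
$$

with $K_0$ an absolute constant. The identity uses $\mathrm E(e_1e_2\mid\mathcal G)=-T_1/(n(n-1))$.

Next, let $\kappa=\max_{0\le t\le n}e_t^2/T\le1$. Jensen's inequality gives $Y_n^4\le K\sum_tr^{n-t}e_t^4$, and so

$$
\mathrm E(Y_n^4\mid\mathcal G)\le K\Big(r^ne_0^4+\frac1n\sum_{t=1}^ne_t^4\Big)\le\frac{K\kappa T^2}{n}. \tag{8}
$$

By (5)–(8) and Minkowski's inequality, $\widehat\rho_{n,j}-\theta-\Gamma_1/T$ has conditional $L^2$ norm at most $K(|\theta|n^{-1/2}+n^{-1})$. Part (i) follows with

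$$
W_j=\frac{\Gamma_1-\mathrm E(\Gamma_1\mid\mathcal G)}{(1+K_0/n)\,T}.
$$

(ii) With finite variance, $\mathrm P(T=0)\to0$, while $\kappa\to0$ and $T/Q\to1-\theta^2$ in probability. Fix $m$. By the central limit theorem for $m$-dependent sequences, $(\sqrt n\,\Gamma_h/T)_{h\le m}$ converges in law to a standard normal vector. By (7), the second moments of its entries have upper limit at most one, so their squares are uniformly integrable. Together with $T/Q\le8$, this gives

$$
n\,\mathrm E\Big[\frac TQ\sum_{h\le m}\theta^{h-1}\frac{\Gamma_h}T\Big]^2\to(1-\theta^2)^2\sum_{h\le m}\theta^{2h-2}.
$$

By (7) and (8), the rest of (6), multiplied by $\sqrt n$, has $L^2$ norm at most $Kr^m+o(1)$. Let $m\to\infty$. ∎

### 3.1. Convergence in $\mathcal L^2_{\mathcal S(H)}$ for given weights

For a finitely supported sequence $\lambda$ with values in $[0,1]$, put

$$
\widehat\rho_n^{\,\lambda}=\sum_j\lambda_j\widehat\rho_{n,j}\,\phi_j\otimes\phi_j,\qquad
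R_n(\lambda,\rho)=\sum_{j\ge1}\Big(\frac{\lambda_j^2}n+(1-\lambda_j)^2\rho_j^2\Big).
$$

Thus $R_n$ is the risk that these weights would have if each $\rho_j$ were observed with Gaussian noise of variance $1/n$.

**Proposition 1.** *Under B1 and B2′, for $n$ large and all $\mathcal F_0$-measurable weights $\lambda$,*

$$
\mathrm E\big(\|\widehat\rho_n^{\,\lambda}-\rho\|_{\mathcal S}^2\mid\mathcal F_0\big)^{1/2}\le\Big(1+\frac K{\sqrt n}\Big)R_n(\lambda,\rho)^{1/2}+\frac{K\|\rho\|_{\mathcal S}}{\sqrt n}.
$$

*Proof.* The $j$th coefficient of the error is $[\lambda_jW_j-(1-\lambda_j)\rho_j]+\lambda_jU_j$. By Lemma 3, the conditional mean squares of the brackets sum to at most $R_n(\lambda,\rho)$. Those of the terms $\lambda_jU_j$ sum to at most $K(\|\rho\|_{\mathcal S}^2+R_n(\lambda,\rho))/n$. Apply Minkowski's inequality. ∎

**Corollary 1.** *Assume B1 and B2′. If $k_n\to\infty$, then*

$$
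\mathrm E\Big\|\sum_{j\le k_n}\widehat\rho_{n,j}\,\phi_j\otimes\phi_j-\rho\Big\|_{\mathcal S}^2\le(1+o(1))\Big(\frac{k_n}n+\sum_{j>k_n}\rho_j^2\Big),
$$

*uniformly in the innovation law and for bounded $\|\rho\|_{\mathcal S}$. In particular, the error tends to zero if also $k_n/n\to0$.*

Summability and monotonicity of the $C_j$ imply $C_k^{-2}/k^2\to\infty$. The first term of (1) is therefore always of larger order than $k_n^2/n$, whereas Corollary 1 has $k_n/n$.

### 3.2. Convergence for data-driven weights

**A joint estimator for a group of coordinates.** Let $J$ have $g$ elements, labelled $1,\dots,g$, and consider a window $x_0,\dots,x_\ell$. Let $\mathbf X^-$ and $\mathbf X^+$ be the $\ell\times g$ matrices with rows $x_0^\top,\dots,x_{\ell-1}^\top$ and $x_1^\top,\dots,x_\ell^\top$, after each column has been centred at its own mean. Let $P$ be the orthogonal projector onto the column space of $\mathbf X^-$, and put

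$$
\widehat\Sigma=(\mathbf X^+)^\top(\mathrm{Id}-P)\mathbf X^+ .
$$

Let $J_0$ be the set of $j$ such that $u_j\neq0$ for some $u\in\ker\widehat\Sigma$, and let $J_1=J\setminus J_0$. Define $\widetilde\theta\in\mathbb R^g$ in two steps.

1. Let $v^\circ$ be the solution of smallest norm of the linear equations $(\mathbf X^+-\mathbf X^-D_v)u=0$, $u\in\ker\widehat\Sigma$.
2. Among the vectors $v$ that agree with $v^\circ$ on $J_0$, let $\widetilde\theta$ minimize

$$
\operatorname{tr}\big[(\mathbf X^+-\mathbf X^-D_v)\,\widehat\Sigma^\dagger\,(\mathbf X^+-\mathbf X^-D_v)^\top\big]. \tag{9}
$$

If the equations have no solution, or the minimizer is not unique, set $\widetilde\theta=0$. The first step is void when $\widehat\Sigma$ is invertible.

**The weights.** Put

$$
b=\lceil\log n\rceil,\qquad g=b^{10},\qquad \ell=\lfloor n/b^3\rfloor,\qquad \nu=g/n,\qquad n_1=2b^2\ell\le 2n/b .
$$

Divide $X_0,\dots,X_{n_1}$ into $2b^2$ consecutive windows of $\ell$ transitions, and arrange them in $b^2$ consecutive pairs. For $k=1,\dots,n$, let

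$$
I_k=\{(k-1)g+1,\dots,kg\},\qquad s_k=\sum_{j\in I_k}\rho_j^2 .
$$

For the group $I_k$ and the $i$th pair, let $\widehat\theta$ be the vector of the estimators (4) from the first window. Let $\widetilde\theta'$ and $\widetilde\theta''$ be the joint estimators from the two windows. Set

$$
V_{k,i}=\begin{cases}|\widehat\theta|^2,&|\widehat\theta|>n^{-1/4},\\ \langle\widetilde\theta',\widetilde\theta''\rangle,&\text{otherwise.}\end{cases}
$$

Let $\widehat s_k$ be the median of $V_{k,1},\dots,V_{k,b^2}$, and put

$$
\underline s_k=\frac{(\widehat s_k-\nu/b)_+}{1+1/b},\qquad
\lambda_j^*=\frac{\underline s_k}{\underline s_k+\nu}\quad(j\in I_k),\qquad \lambda^*_j=0\quad(j>ng).
$$

The estimator $\rho_n^*$ is the estimator of Section 3.1 with weights $\lambda^*$, the ratios (4) being computed from the remaining observations $X_{n_1},\dots,X_n$. It depends only on the data and the basis.

Let $\Lambda_n$ be the set of nonincreasing sequences in $[0,1]$ that vanish for $j>n$. It contains all truncations at levels $k\le n$.

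**Theorem 1.** *Under B1–B2, for $n$ large,*

$$
\big(\mathrm E\|\rho_n^*-\rho\|_{\mathcal S}^2\big)^{1/2}\le\Big(1+\frac K{\log n}\Big)\inf_{\lambda\in\Lambda_n}R_n(\lambda,\rho)^{1/2}+K\,\frac{(\log n)^5+\|\rho\|_{\mathcal S}}{\sqrt n}.
$$

*The constant $K$ and the threshold for $n$ depend on $r$ only. In particular, $\mathrm E\|\rho_n^*-\rho\|_{\mathcal S}^2\to0$ for every process satisfying B1–B2.*

The proof needs two more lemmas. The first shows that, up to a constant, the error of $\widetilde\theta$ in any direction is no larger than it would be for independent coordinates.

**Lemma 4.** *Assume B1–B2. Let $\ell$ be large, $g\le\ell^{1/30}$ and $|\theta|\le\ell^{-1/5}$. There is an event $\mathcal E\in\mathcal F_\ell$ with $\mathrm P(\mathcal E^c\mid\mathcal F_0)\le K\ell^{-1/2}$ such that, for every $\mathcal F_0$-measurable $v\in\mathbb R^g$,*

$$
\mathrm E\big(\langle v,\widetilde\theta-\theta\rangle^2\,1_{\mathcal E}\mid\mathcal F_0\big)\le K|v|^2/\ell\quad\text{a.s.}
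$$

*Proof.* We work conditionally on $\mathcal G$.

*Step 1: a factorization of the design.* Let $\mathbf E$ be the matrix with rows $e_1^\top,\dots,e_\ell^\top$, so that $\mathbf X^+=\mathbf X^-D_\theta+\mathbf E$. The matrix $\mathbf E^\top\mathbf E$ and its rank $q$ are $\mathcal G$-measurable. Choose a $\mathcal G$-measurable $q\times g$ matrix $B$ with $B^\top B=\mathbf E^\top\mathbf E$, and put $Z=\mathbf EB^\dagger$. Then $\mathbf E=ZB$, and the rows $z_t^\top$ of $Z$ satisfy the hypotheses of Lemma 2. If $q=0$, the blocks involving $Z$ or $B$ are empty.

Let $S$ be the shift on $\mathbb R^\ell$, with $S\iota_t=\iota_{t+1}$ for $t<\ell$ and $S\iota_\ell=0$. Let $B_j$ be the $j$th column of $B$. By (3), the vector $y_j=(Y_{0,j},\dots,Y_{\ell-1,j})^\top$ satisfies

$$
(\mathrm{Id}-\theta_jS)y_j=SZB_j+Y_{0,j}\iota_1 .
$$

Write

$$
F=\prod_{i=1}^g(\mathrm{Id}-\theta_iS)^{-1}=\sum_{k=0}^{\ell-1}f_kS^k,\qquad \prod_{i\ne j}(1-\theta_ix)=\sum_{h=1}^gc_{hj}x^{h-1}.
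$$

Here $f_0=c_{1j}=1$. With $\delta=\ell^{-1/6}$ we have $\sum_i|\theta_i|\le\sqrt g\,|\theta|\le\delta$, and hence $\sum_{k\ge1}|f_k|\le2\delta$. Also,

$$
y_j=F\sum_{h=1}^gc_{hj}\big(S^hZB_j+Y_{0,j}\iota_h\big).
$$

Let $P_0$ be the orthogonal projector onto the vectors of $\mathbb R^\ell$ with zero sum, and put

$$
\Phi_0=[\,SZ,\dots,S^gZ,\ \iota_1,\dots,\iota_g\,],\qquad \Phi=P_0F\Phi_0 .
$$

These matrices have $p=g(q+1)\le2g^2$ columns. We have shown that

$$
\mathbf X^-=\Phi M,\quad\text{where $M$ is $\mathcal G$-measurable and its first $q$ rows form $B$.} \tag{10}
$$

No bound on $M$ or on the conditioning of $B$ will be needed.

*Step 2: near orthogonality.* Let $N=\Phi^\top Z$. As $P_0Z=Z$, we have $N=\sum_kf_k(S^k\Phi_0)^\top Z$. For a $\mathcal G$-measurable $p\times q$ matrix $A$, the Frobenius product $\langle A,(S^k\Phi_0)^\top Z\rangle$ has the form treated in Lemma 2, with lags $k+1,\dots,k+g$. Since $g^4\le\ell$, Minkowski's inequality gives

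$$
\mathrm E(\langle A,N\rangle^2\mid\mathcal G)\le K|A|^2/\ell,\qquad \mathrm E(|N|^2\mid\mathcal G)\le Kg^3/\ell. \tag{11}
$$

For $h\le h'\le g$, the block $(S^{h'}Z)^\top S^hZ$ is the sum $\sum_{t=1}^{\ell-h'+h}z_tz_{t+h'-h}^\top$ with its last $h$ terms removed. The complete sum is $\mathrm{Id}$ if $h=h'$. Otherwise its entries have mean square at most $K/\ell$, by Lemma 2. By the Cauchy–Schwarz inequality, the entries of the removed part have mean square at most $g/\ell$. Those of $\iota_i^\top S^hZ$ have mean square at most $1/\ell$. Therefore

$$
\mathrm E\big(|\Phi_0^\top\Phi_0-\mathrm{Id}|^2\mid\mathcal G\big)\le Kg^5/\ell .
$$

Define

$$
\mathcal E=\{|\Phi_0^\top\Phi_0-\mathrm{Id}|\le\delta,\ |N|\le\delta\}.
$$

Markov's inequality gives $\mathrm P(\mathcal E^c\mid\mathcal G)\le Kg^5\ell^{-2/3}\le K\ell^{-1/2}$.

From now on we work on $\mathcal E$. The columns of $Z$ are centred unit vectors, so each column sum of $\Phi_0$ has modulus at most $\sqrt g$. Thus $|(\mathrm{Id}-P_0)\Phi_0|^2\le pg/\ell\le\delta^2$. Since $\|F-\mathrm{Id}\|\le2\delta$, we obtain $\|\Phi-\Phi_0\|\le K\delta$.

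Put $\Omega=Z^\top(\mathrm{Id}-P)Z$. By (10), the range of $P$ lies in that of $\Phi$, so $0\preceq\mathrm{Id}-\Omega\preceq N^\top(\Phi^\top\Phi)^{-1}N$. Consequently

$$
\|\Phi^\top\Phi-\mathrm{Id}\|+\|\Omega^{-1}-\mathrm{Id}\|\le K\delta. \tag{12}
$$

Finally, $\widehat\Sigma=B^\top\Omega B$, and $B$ has full row rank. Hence $\ker\widehat\Sigma=\ker B$ and $\widehat\Sigma^\dagger=B^\dagger\Omega^{-1}(B^\dagger)^\top$. In particular, $J_0$ and $J_1$ coincide with the $\mathcal G$-measurable sets defined from $\ker B$.

*Step 3: the coordinates in $J_0$ are recovered exactly.* Since $\Phi$ is injective, the equations defining $v^\circ$ have solution set $\theta+\mathcal D$, where

$$
\mathcal D=\{d:\ MD_du=0\text{ for all }u\in\ker B\}.
$$

Let $\theta^\circ$ equal $\theta$ on $J_0$ and zero on $J_1$. Vectors supported on $J_1$ belong to $\mathcal D$, so the solution set is also $\theta^\circ+\mathcal D$. We show that $\theta^\circ\perp\mathcal D$ almost surely, which gives $v^\circ=\theta^\circ$.

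Suppose that $d\in\mathcal D$ and $d_j\theta_j\ne0$ for some $j\in J_0$. The first $q$ rows of $M$ show that $D_d$ maps $\ker B$ into itself. Let $\pi$ be the coordinate projector onto the support of $d$. Then $\pi=D_d\,f(D_d)$ for a polynomial $f$, and therefore $M\pi u=0$ for all $u\in\ker B$.

Take for $u$ the orthogonal projection of $\iota_j$ onto $\ker B$. As $j\in J_0$, we have $u_j>0$. The vector $w=\pi u$ thus satisfies $w_j\ne0$ and $\mathbf X^-w=0$. Comparing the first two rows of $\mathbf X^-$ gives $w^\top x_0=w^\top x_1$, that is,

$$
\big((\mathrm{Id}-D_\theta)w\big)^\top x_0=w^\top\zeta_1 .
$$

There are finitely many choices of $j$ and $\pi$. For each choice, $w$ is a function of $\zeta_1,\dots,\zeta_\ell$, which are independent of $x_0$. By Lemma 1, the event that $w_j\theta_j\ne0$ and the last equality holds has probability zero. This proves the claim.

*Step 4: the remaining coordinates.* By Step 3, the minimization in (9) is over $v=\theta+d$ with $d\in\mathbb R^{J_1}$. On this space define the $\mathcal G$-measurable linear map

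$$
\Psi(d)=MD_dB^\dagger\in\mathbb R^{p\times q}.
$$

The first $q$ rows of $\Psi(d)$ form $BD_dB^\dagger$. For $j\in J_1$ we have $\iota_j\perp\ker B$, so $B^\dagger B\iota_j=\iota_j$. The vectors $B\iota_j$, $j\in J_1$, are therefore linearly independent eigenvectors of $BD_dB^\dagger$, with eigenvalues $d_j$. Schur's inequality states that the squared Frobenius norm of a square matrix is at least the sum of the squared moduli of its eigenvalues. Hence

$$
|\Psi(d)|\ge|d|,\qquad\text{and so}\qquad \|\Psi^\dagger\|\le1. \tag{13}
$$

With $U=\Psi(d)$, the criterion (9) equals

$$
\operatorname{tr}\big[(Z-\Phi U)\Omega^{-1}(Z-\Phi U)^\top\big]=\text{const}-2\langle U,N\Omega^{-1}\rangle+\langle U,\mathcal AU\rangle,
$$

where $\mathcal AU=\Phi^\top\Phi\,U\,\Omega^{-1}$. The map $\mathcal A$ is self-adjoint, and $\|\mathcal A-\mathrm{Id}\|\le K\delta$ by (12). The minimizer $\widetilde U$ is thus unique.

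Let $\Pi$ be the orthogonal projector onto the range of $\Psi$. The normal equation is $\Pi\mathcal A\widetilde U=\Pi(N\Omega^{-1})$. It gives first $|\widetilde U|\le K|N|$, and then $|\widetilde U-\Pi N|\le K\delta|N|$. Since $\widetilde\theta-\theta=\Psi^\dagger\widetilde U$ and $\Psi^\dagger\Pi=\Psi^\dagger$, we get

$$
|\langle v,\widetilde\theta-\theta\rangle|\le|\langle(\Psi^\dagger)^*v_{J_1},N\rangle|+K\delta|v|\,|N| .
$$

By (11) and (13), the right side has conditional mean square at most $K|v|^2(1+\delta^2g^3)/\ell\le K|v|^2/\ell$. ∎

**Lemma 5.** *Under B1–B2, for $n$ large and every $k\le n$,*

$$
\mathrm P\big(|\widehat s_k-s_k|>(s_k+\nu)/b\big)\le e^{-b^2/8}.
$$

*Proof.* Take $J=I_k$, so that $s=s_k=|\theta|^2$. Say that the $i$th pair fails if $|V_{k,i}-s|>(s+\nu)/b$. We show that, given the past at the start of the pair, failure has probability at most $1/4$. Probabilities and expectations in this part of the proof are conditional on that past.

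Lemma 3 gives $\mathrm E|\widehat\theta-\theta|^2\le Kg/\ell$. So $|\widehat\theta-\theta|\le n^{-1/3}$, except with probability at most $Kb^{13}n^{-1/3}$. On this event, the first case in the definition of $V_{k,i}$ yields $|V_{k,i}-s|\le Kn^{-1/12}s\le s/b$. On the same event, the second case can occur only if $|\theta|\le2n^{-1/4}$.

Suppose then that $|\theta|\le2n^{-1/4}$. Lemma 4 applies to both windows, with events $\mathcal E'$ and $\mathcal E''$. Write

$$
\langle\widetilde\theta',\widetilde\theta''\rangle-s=\langle\theta,\widetilde\theta'-\theta\rangle+\langle\widetilde\theta',\widetilde\theta''-\theta\rangle .
$$

Apply Lemma 4 to the first term with $v=\theta$, and to the second, conditionally on the first window, with $v=\widetilde\theta'1_{\mathcal E'}$. The lemma also gives $\mathrm E(|\widetilde\theta'|^21_{\mathcal E'})\le K(s+g/\ell)$. Hence

$$
\mathrm E\big[(\langle\widetilde\theta',\widetilde\theta''\rangle-s)^21_{\mathcal E'\cap\mathcal E''}\big]\le K\Big(\frac s\ell+\frac g{\ell^2}\Big)\le K\big(b^{-7}s\nu+b^{-4}\nu^2\big)\le Kb^{-4}(s+\nu)^2 .
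$$

By Markov's inequality, the failure probability is at most $K(b^{13}n^{-1/3}+\ell^{-1/2}+b^{-2})$. This is at most $1/4$ for $n$ large.

If the median violates the bound, at least half of the $b^2$ pairs fail. By the Azuma–Hoeffding inequality, this has probability at most $e^{-b^2/8}$. ∎

*Proof of Theorem 1.* Except with probability at most $ne^{-b^2/8}\le n^{-2}$, we have $|\widehat s_k-s_k|\le(s_k+\nu)/b$ for all $k\le n$. On this event,

$$
\underline s_k\le s_k,\qquad \underline s_k+\nu\ge(1-2/b)(s_k+\nu).
$$

The contribution of $I_k$ to $R_n(\lambda^*,\rho)$ is then

$$
\frac{\nu(\underline s_k^2+\nu s_k)}{(\underline s_k+\nu)^2}\le\frac{\nu s_k}{\underline s_k+\nu}\le\frac1{1-2/b}\,\frac{\nu s_k}{s_k+\nu}
=\frac1{1-2/b}\,\min_x\big(x^2\nu+(1-x)^2s_k\big). \tag{14}
$$

Given $\lambda\in\Lambda_n$, let $\bar\lambda$ be constant on each $I_k$, equal to the first value of $\lambda$ there, and zero for $j>ng$. Monotonicity gives $\bar\lambda_j\ge\lambda_j$ and $\sum_j\bar\lambda_j^2\le g+\sum_j\lambda_j^2$. So $R_n(\bar\lambda,\rho)\le R_n(\lambda,\rho)+\nu$, while (14) gives $R_n(\lambda^*,\rho)\le R_n(\bar\lambda,\rho)/(1-2/b)$.

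On the exceptional event we use $R_n(\lambda^*,\rho)\le g+\|\rho\|_{\mathcal S}^2$. Altogether,

$$
\mathrm E\,R_n(\lambda^*,\rho)\le\frac{\inf_{\lambda\in\Lambda_n}R_n(\lambda,\rho)+\nu}{1-2/b}+\frac{g+\|\rho\|_{\mathcal S}^2}{n^2}.
$$

The weights $\lambda^*$ are $\mathcal F_{n_1}$-measurable, and $R_{n-n_1}\le R_n/(1-2/b)$. Apply Proposition 1 to the window $X_{n_1},\dots,X_n$ and take $L^2$ norms. As $\sqrt\nu=b^5/\sqrt n$, the inequality follows. For consistency, take $\lambda_j=1_{\{j\le\sqrt n\}}$. ∎

### 3.3. Mean square error of the ARH(1) plug-in predictor

Prediction needs neither truncation nor weights. Put $m=n-\lceil\sqrt n\,\rceil$ and

$$
\widehat X_{n+1}=\sum_{j\ge1}\widehat\rho_{m,j}X_{n,j}\,\phi_j .
$$

The series converges in $H$ because $|\widehat\rho_{m,j}|\le1$.

**Proposition 2.** *Assume B1 and B2′, with $\mathrm E\varepsilon_0=0$ and $\sigma_\varepsilon^2=\mathrm E\|\varepsilon_0\|_H^2<\infty$. Then, for $n$ large,*

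$$
\mathrm E\|\widehat X_{n+1}-\rho(X_n)\|_H^2\le K\sigma_\varepsilon^2/n .
$$

*Moreover, $n\,\mathrm E\|\widehat X_{n+1}-\rho(X_n)\|_H^2\to\sigma_\varepsilon^2$.*

*Remark 2.* These hypotheses follow from A1–A2 of ABR, whose Proposition 2 bounds the mean absolute error by a multiple of the square root of (1). Limits of this type were obtained for non-compact $\rho$, under other conditions, by Ruiz-Medina and Álvarez-Liébana (2019). For convergence of moments in scalar autoregression, see Bhansali and Papangelou (1991).

*Proof.* Let $C_j=\mathrm EX_{0,j}^2$, so that $\sum_jC_j(1-\rho_j^2)=\sigma_\varepsilon^2$. The variable $X_{n,j}-\rho_j^{n-m}X_{m,j}$ is centred and independent of $\mathcal F_m$. With $\Delta_j=\widehat\rho_{m,j}-\rho_j$, this gives

$$
\mathrm E(\Delta_j^2X_{n,j}^2)=C_j\big(1-\rho_j^{2(n-m)}\big)\mathrm E\Delta_j^2+\rho_j^{2(n-m)}\mathrm E(\Delta_j^2X_{m,j}^2).
$$

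The last term is at most $4r^{2\sqrt n}C_j$. By Lemma 3, $n\,\mathrm E(\Delta_j^2X_{n,j}^2)$ is at most $KC_j$ and tends to $C_j(1-\rho_j^2)$. Sum over $j$ and use dominated convergence. ∎

## 4. The Gaussian case

We now show that Gaussian innovations are asymptotically least favourable. Let $\mathcal P(\beta,L,r)$ be the class of all processes satisfying B1–B2 and $\sum_jj^{2\beta}\rho_j^2\le L$. Fix any positive summable sequence $(C_j)$. Let $\mathcal P_C(\beta,L,r)$ be the subclass of centred Gaussian processes with autocovariance operator $C=\sum_jC_j\,\phi_j\otimes\phi_j$.

**Theorem 2.** *For all $\beta>0$, $L>0$ and $r\in(0,1)$,*

$$
\lim_{n\to\infty}n^{\frac{2\beta}{2\beta+1}}\sup_{\mathcal P(\beta,L,r)}\mathrm E\|\rho_n^*-\rho\|_{\mathcal S}^2
=\lim_{n\to\infty}n^{\frac{2\beta}{2\beta+1}}\inf_{\check\rho}\sup_{\mathcal P_C(\beta,L,r)}\mathrm E\|\check\rho-\rho\|_{\mathcal S}^2=P(\beta,L).
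$$

*The infimum is over all estimators, which may depend on $\beta$, $L$, $r$ and $C$.*

*Proof.* Since $\mathcal P_C\subset\mathcal P$, it suffices to bound the first expression from above and the second from below. Following Pinsker (1980), put

$$
m=\Big(\frac{nL(\beta+1)(2\beta+1)}\beta\Big)^{\frac1{2\beta+1}},\qquad
\lambda_j=\big(1-(j/m)^\beta\big)_+,\qquad v_j=\frac1n\big((m/j)^\beta-1\big)_+ .
$$

Write $\psi_n=P(\beta,L)n^{-2\beta/(2\beta+1)}=\beta m/((\beta+1)n)$. Riemann sums give

$$
\sum_jj^{2\beta}v_j\to L,\qquad \frac1n\sum_j\lambda_j\sim\psi_n,\qquad \frac1n\sum_j\lambda_j^2+Lm^{-2\beta}\sim\psi_n. \tag{15}
$$

*Upper bound.* Eventually $\lambda\in\Lambda_n$. Since $(1-\lambda_j)^2\le(j/m)^{2\beta}$, (15) gives $R_n(\lambda,\rho)\le(1+o(1))\psi_n$ uniformly on the class. Also $\|\rho\|_{\mathcal S}^2\le L$ and $(\log n)^{10}/n=o(\psi_n)$. Theorem 1 yields the upper bound.

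*Lower bound.* We use the method of Belitser and Levit (1995). In $\mathcal P_C$, the processes $X_{t,j}/\sqrt{C_j}$ are independent Gaussian AR(1) processes. When the coefficient is $\vartheta$, the initial law is $N(0,1)$ and the transition law from $x$ is $N(\vartheta x,1-\vartheta^2)$. The Fisher information is therefore

$$
\mathcal I_n(\vartheta)=n\,\frac{1+\vartheta^2}{(1-\vartheta^2)^2}.
$$

Fix $\eta\in(0,1)$. By smoothly truncating and rescaling the normal density, choose a smooth compactly supported density with mean zero, variance one and Fisher information at most $1+\eta$. Let the $\xi_j$ be independent with this density, and take the prior $\rho_j=\sqrt{(1-\eta)v_j}\,\xi_j$. As $\max_jv_j\le m^\beta/n\to0$, we have $\max_j|\rho_j|\to0$ uniformly on its support.

The van Trees inequality (Gill and Levit, 1995) states that, in a regular model with such a prior, the quadratic Bayes risk is at least the reciprocal of the mean Fisher information of the data plus the Fisher information of the prior. Both the prior and the likelihood factorize over $j$. For large $n$, the total Bayes risk is thus at least

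$$
\sum_{j<m}\Big(n(1+o(1))+\frac{1+\eta}{(1-\eta)v_j}\Big)^{-1}\ge\frac{1-\eta}{1+\eta}\sum_j\frac{v_j}{1+nv_j}=\frac{1-\eta}{1+\eta}\cdot\frac1n\sum_j\lambda_j .
$$

It remains to control the prior mass outside the ellipsoid. The sum $\sum_jj^{2\beta}\rho_j^2$ has fewer than $m$ nonzero terms. They are independent and bounded by $O(m^{2\beta}/n)=O(1/m)$, and the mean of the sum tends to $(1-\eta)L$. By Hoeffding's inequality, the sum exceeds $L$ with probability at most $e^{-cm}$, for some $c>0$ and large $n$.

We may assume that $\|\check\rho\|_{\mathcal S}^2\le L$, since projection onto this ball does not increase the risk on the class. The loss is then uniformly bounded on the support of the prior. So the minimax risk is at least the Bayes risk minus $O(e^{-cm})$, and this correction is $o(\psi_n)$. Use (15) and let $\eta\to0$. ∎

## 5. Two counterexamples

### 5.1. Comparison with the uncentred estimator

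The estimator of ABR, denoted here by $\widehat\rho^{\,0}_{k_n}$, has coefficients

$$
\frac{n^{-1}\sum_{t=1}^nX_{t,j}X_{t-1,j}}{(n+1)^{-1}\sum_{t=0}^nX_{t,j}^2},\qquad j\le k_n .
$$

For this estimator, A4 cannot simply be deleted.

**Proposition 3.** *Let $k_n\to\infty$, and let $(C_j)$ be positive, nonincreasing and summable. There is a centred process satisfying A1–A2, with these eigenvalues, for which $\mathrm E\|\widehat\rho^{\,0}_{k_n}-\rho\|_{\mathcal S}^2\ge k_n/4$ for all $n$.*

*Proof.* Put $N_j=\max(\{1\}\cup\{n:k_n\le2j\})$ and $p_j=1/(2N_j+2)$. Take $\rho=0$. Let the $\varepsilon_{t,j}$ be independent Bernoulli$(p_j)$ variables, centred and scaled to have variance $C_j$.

If $k_n/2\le j\le k_n$, then $n\le N_j$. With probability at least $1/2$, the $j$th coordinate is therefore a nonzero constant throughout the sample, and its estimated coefficient equals one. There are at least $k_n/2$ such indices. ∎

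### 5.2. Collinear innovations

Let $\mathcal P'(\beta,L,r)$ be defined like $\mathcal P(\beta,L,r)$, with B2′ in place of B2. By Proposition 1 and the proof of Theorem 2, its minimax risk is still asymptotic to $P(\beta,L)n^{-2\beta/(2\beta+1)}$. Adaptation, however, now has a cost. The argument below is of the kind used for pointwise estimation by Lepskii (1990) and Brown and Low (1996).

**Proposition 4.** *Let $\gamma>2\beta/(2\beta+1)$. Suppose that $\check\rho_n$ has risk $O(n^{-\gamma})$ uniformly over the processes that satisfy B2′ and have $\rho=0$. Then*

$$
\liminf_{n\to\infty}\Big(\frac n{\log n}\Big)^{\frac{2\beta}{2\beta+1}}\sup_{\mathcal P'(\beta,L,r)}\mathrm E\|\check\rho_n-\rho\|_{\mathcal S}^2>0 .
$$

*In particular, no estimator attains the minimax rate on $\mathcal P'(\beta,L,r)$ for two values of $\beta$.*

*Proof.* Put

$$
\gamma'=\gamma-\frac{2\beta}{2\beta+1},\qquad a=\sqrt{\frac{\gamma'\log n}{4n}},\qquad k=\big\lfloor(L/a^2)^{1/(2\beta+1)}\big\rfloor .
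$$

Then $ka^2\asymp(\log n/n)^{2\beta/(2\beta+1)}$.

For $\vartheta\in\{0,a\}$, let $\xi_t$ be a stationary centred Gaussian AR(1) process with coefficient $\vartheta$ and variance one. Put $X_{t,j}=2^{-j}\xi_t$ for $j\le k$. Let the other coordinates be Gaussian white noises with variances $4^{-j}$, independent of each other and of $\xi$. Then $\rho=\vartheta\sum_{j\le k}\phi_j\otimes\phi_j$, and both processes belong to $\mathcal P'(\beta,L,r)$ for large $n$. Their sample laws satisfy

$$
\mathrm{KL}(\mathrm P_a,\mathrm P_0)=-\frac n2\log(1-a^2)\le na^2=\frac{\gamma'}4\log n .
$$

Let $A=\{\|\check\rho_n\|_{\mathcal S}^2\ge ka^2/4\}$. Markov's inequality gives $\mathrm P_0(A)\le n^{-\gamma'}$ for large $n$. The data-processing inequality gives

$$
\mathrm P_a(A)\log\frac1{\mathrm P_0(A)}\le\mathrm{KL}(\mathrm P_a,\mathrm P_0)+\log2 .
$$

So $\mathrm P_a(A)\le1/2$ eventually, and the risk under $\mathrm P_a$ is at least $ka^2/8$. ∎

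## 6. Final comments

In the diagonal ARH(1) model, the asymptotic minimax risk on a Sobolev ellipsoid does not depend on the eigenvalues of the autocovariance operator. Under B2, ignorance of the innovation law and of the smoothness changes neither its rate nor its constant.

The results keep the structural hypothesis of ABR that $\rho$ is diagonal in a known basis. Unknown eigenvectors and non-diagonal operators are not treated. The powers of $\log n$ in the definition of $\rho_n^*$ were chosen for the proof. They make Theorem 1 informative only for very large samples, and we make no claim about the numerical performance of this estimator. Its treatment of a singular $\widehat\Sigma$ also assumes that the coordinates are observed exactly. The estimators in Propositions 1 and 2 use only ordinary sample autocorrelations.
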